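\documentclass[prx,preprint,aps]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tf}{t_{\text{f}}}

\begin{document}

\title{The limits of redundant control in directed networks:
worst-case energy versus number of inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A controllable network can require an enormous control energy. The
standard explanation attributes this cost to the longest chain leading
from a driver to a node, and the standard remedy is to add redundant
controllers. We determine how much this remedy can guarantee for directed
networks with linear dynamics, a fixed control time, and inputs that each
act on one node. Among controllable unweighted networks of $N$ nodes, the
largest energy needed to reach a unit target after $k$ redundant
controllers have been placed optimally is $\exp[\Theta(N^2\ln N/(k+1))]$,
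for all $k\le N^{1-\delta}$ with $\delta>0$ fixed. This exponent is larger
than that of a chain by a factor of order $N$. It is attained by networks
that are controllable from a single node linked directly to all the others.
When the weights are multiples of $1/h$ in $[-1,1]$ and no controller is
added, we obtain the exact exponent: for fixed $N\ge3$ and large $h$, the
largest finite energy is $\Theta(h^{N(N-1)})$, and it is attained without
long chains or weak links. These worst-case laws show that bounding the
control diameter improves neither the order of the first exponent nor the
value of the second.
\end{abstract}

\maketitle

\section{Introduction}

Structural controllability theory reduces the search for driver nodes to a
matching problem~\cite{Lin,LSB}, but does not say what the resulting
control will cost. The cost is governed by the Gramian matrix, which is
often nearly singular~\cite{Yan12,SM}. For broad classes of networks the
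energy is known to grow at least exponentially with the number of nodes per
driver~\cite{PZB,Yan15,Olshevsky}.

Chen, Wang, Wang and Lai~\cite{Chen} proposed a structural account of this
difficulty for unweighted directed networks. They divided the energy into
a contribution from control chains, the shortest paths leading from the
drivers to the other nodes, and a contribution from interactions among the
chains. In their simulations the longest control chain (LCC) sets the
magnitude of the energy, and they estimated the energy of a chain of $L$
nodes as $(L+1)(L!)^2/\tf^{2L}$ at control time $\tf$. They accordingly
suggested cutting the LCCs with {\em redundant controllers}. They also
called a network {\em practically controllable} when the condition number
of its Gramian lies below a threshold set by the available precision. Later
work gave analytical support to the role of distance~\cite{KS} and designed
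driver sets with short LCCs~\cite{APG}.

In this picture the worst network is a single chain. With $k$ redundant
controllers it breaks into pieces of length $L\approx N/(k+1)$, and the
logarithm of the energy falls to order $L\ln L$. This leaves three
questions. How large can the interaction energy be? How much of it can $k$
redundant controllers be guaranteed to remove? How much precision makes
every controllable network practically controllable?

In this paper, we answer these questions up to constant factors in the
exponent for unweighted networks and $k\le N^{1-\delta}$. The worst-case
logarithm of the energy has order $N^2\ln N/(k+1)$, even when the LCC is a
single link. For weights of finite precision and $k=0$, we find the exact
power law relating the largest energy to the precision.

{\em Remark.} The closest earlier construction known to us concerns
eigenvalues. Abrams, Landau, Pommersheim and Srivastava~\cite{ALPS} used
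Mignotte's polynomials~\cite{Mignotte} to obtain eigenvalue gaps
$h^{-N^2/16+o(N^2)}$ for integer matrices with entries up to $h$, and
$2^{-N^2/64+o(N^2)}$ for zero--one matrices. We borrow from these works the
idea of raising an exponentially small root to a high power. They do not
treat control, and the zero--one matrices of Ref.~\cite{ALPS} have large
kernels, which prevents control from one node. Here we need many nearly
equal eigenvalues, located in separate parts of a network that remains
exactly controllable from one node. That clustered eigenvalues make control
expensive is known from Refs.~\cite{PZB,Olshevsky}. Our factor $\ln N$
rests on the anti-Hadamard matrices of Alon and V\~u~\cite{AV}. The exact
exponent for finite-precision weights comes from a different source, the
Hermite--Pad\'e approximation of the exponential function~\cite{Mahler}.

\section{Control Formulation}

\paragraph*{Control energy and Gramian matrix.}
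We consider
\begin{equation}
\dot x=Ax+Bu,\qquad W=\int_0^{\tf}e^{At}BB^Te^{A^Tt}\,dt ,
\end{equation}
where $a_{ij}$ is the weight of the link $j\to i$, and the columns of $B$
are the unit vectors $e_i$ with $i$ in the driver set $S$. The time $\tf>0$
is fixed, and all implied constants may depend on it. The least energy
$\int_0^{\tf}\|u\|^2dt$ that steers $0$ to $x$ is $x^TW^{-1}x$, so the
hardest unit target costs
\begin{equation}
E(A,S)=1/\lambda_{\min}(W).
\end{equation}
The average over unit targets lies between $E/N$ and $E$, so our results
apply to it as well.

\paragraph*{Redundant controllers.}
A network is {\em unweighted} if $A$ is a zero--one matrix. The best energy
that $k$ redundant controllers can guarantee on such networks is
\begin{equation}
\mathcal E(N,k)=\max_{(A,S)}\ \min_{|S'|\le k}E(A,S\cup S'),
\end{equation}
where $A\in\{0,1\}^{N\times N}$ and $S$ is any set from which $A$ is
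controllable.

\paragraph*{Hub networks.}
We call an unweighted network {\em oriented} if it has no self-loops and no
reciprocal links, as in the random ensembles of Ref.~\cite{Chen}. A {\em
hub network} consists of an oriented network with matrix $X$ and one more
node, the hub, which links to every other node and receives no link. It is
controllable from the hub exactly when the pair $(X,\one)$ is controllable,
where $\one$ is the all-ones vector. In that case the hub is the unique
minimum driver set, and every maximum matching selects it. The control
diameter $D_{\text{C}}$, the number of nodes on an LCC, equals $2$. No
smaller value is possible unless every node is driven.

We use the Popov--Belevitch--Hautus (PBH) test~\cite{Hautus}: $(X,b)$ is
controllable if and only if, for every complex $s$, the solutions $(\xi,z)$
of
\begin{equation}\label{eq:PBH}
(sI-X)\xi=bz
\end{equation}
form a one-dimensional space. It follows that controllable pairs with
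disjoint spectra stay controllable when driven in parallel by one signal. A
unidirectional chain has spectrum $\{0\}$ and is controllable with
$b=\one$.

\section{Worst-case energy of unweighted networks}

\subsection{Trade-off between energy and redundant inputs}

\begin{theorem}\label{thm:main}
As $N\to\infty$, uniformly for $0\le k\le N/\ln^7N$,
\begin{equation}\label{eq:main}
\Big(\frac18-o(1)\Big)\frac{N^2}{k+1}\ln\frac{N}{k+1}
\ \le\ \ln\mathcal E(N,k)\ \le\
\Big(\frac12+o(1)\Big)\frac{N^2}{k+1}\ln N .
\end{equation}
For $k=0$ the constant $1/8$ can be replaced by $1/4$. The lower bounds are
achieved by hub networks that are controllable from the hub alone.
\end{theorem}

The two sides differ asymptotically by a factor of $2$ for $k=0$, and by at
most $4/\delta$ for $k\le N^{1-\delta}$. The lower bound holds for every
placement of the redundant controllers. Even with
$\lfloor N/\ln^7N\rfloor$ of them, a hub network can cost more than a chain
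of $N$ nodes with one driver, whose energy is $N^{O(N)}$. The upper bound
is proved in Appendix A.

\subsection{Slow modes and nearly identical modules}

Taking $k+1$ disjoint copies of a hard network gives only the factor
$N^2/(k+1)^2$ in the exponent. To reach $N^2/(k+1)$, we make the cost
collective. The network consists of many modules that share an eigenvalue
to very high accuracy, and the hub must distinguish among all the modules
that have no controller of their own. The following estimate, proved in
Appendix B, quantifies this effect. We write $A_U$ for the restriction of
$A$ to a node set $U$.

\begin{lemma}\label{lem:cluster}
Let $A$ be unweighted. Let $U$ be a node set that contains no driver and
whose links from outside all come from one node. Suppose that
$\Pi A_U=\Lambda\Pi$, where $\Pi$ is a complex matrix with $p+1$
orthonormal rows, and that $\|(\Lambda-\lambda I)^p\|\le\eta$ for some
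$|\lambda|\le1$. Then $E\ge\eta^{-2}e^{-O(N)}$.
\end{lemma}

The building block is a controllable {\em core} with an extremely slow
mode. The modules are obtained by coupling a core to a long ring. Both are
constructed in Appendix C.

\begin{lemma}\label{lem:core}
For every large $n$ there is an oriented network $R$ with at most $n$ nodes
and $O(n^2/\ln^7n)$ links such that $(R,\one)$ is controllable and
$P(s)=\det(sI-R)$ satisfies
\begin{equation}\label{eq:slow}
P(0)\ne0,\qquad |P'(0)/P(0)|\ge n^{(1/2-o(1))n}.
\end{equation}
In particular, $R$ has an eigenvalue $\lambda_R$ with
$0<|\lambda_R|\le n^{-(1/2-o(1))n}$.
\end{lemma}

\begin{lemma}\label{lem:modules}
Let $N$ be large, $n\ge\frac15\ln^7N$ and $2n\rho\le N$. There are oriented
networks $X_1,\dots,X_\rho$ with at most $2n$ nodes each, such that every
$(X_i,\one)$ is controllable and the spectra are pairwise disjoint and do
not contain $0$. Moreover, there is a number $\lambda_*$ with
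$|\lambda_*|\le1$ such that each $X_i$ has an eigenvalue $\lambda_i$ with
\begin{equation}\label{eq:close}
|\lambda_i-\lambda_*|\le n^{-(1-o(1))n^2},
\end{equation}
uniformly as $N\to\infty$.
\end{lemma}

\paragraph*{Lower bound for $k=0$.}
Take the core with $n=\lfloor N/2\rfloor$. Arrange the remaining
$p\ge N/2-1$ non-hub nodes in a separate chain. The two spectra are
disjoint, so the hub network is controllable. Let $U$ consist of all
non-hub nodes. As rows of $\Pi$ take the coordinate vectors of the chain
and a unit left eigenvector of $R$ for $\lambda_R$. Then
$\Lambda=J\oplus(\lambda_R)$, where the chain matrix $J$ satisfies $J^p=0$.
Lemma~\ref{lem:cluster} with $\lambda=0$ and $\eta=|\lambda_R|^p$ gives
\begin{equation}\label{eq:k0}
\ln E\ge(1-o(1))\,pn\ln n-O(N)\ge\big(\tfrac14-o(1)\big)N^2\ln N .
\end{equation}

\paragraph*{Lower bound for general $k$.}
Take $\rho=2k+2$ modules with $n=\lfloor(N-1)/(2\rho)\rfloor$, and arrange
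any remaining non-hub nodes in a separate chain. The hub network is again
controllable. Wherever the $k$ redundant controllers are placed, at least
$k+2$ modules receive none. Let $U$ be the union of $k+2$ such modules. Unit
left eigenvectors for their eigenvalues $\lambda_i$ have disjoint supports,
so they are orthonormal, and they give a diagonal $\Lambda$.
Lemma~\ref{lem:cluster} with $p=k+1$ and $\lambda=\lambda_*$ yields
\begin{equation}
\ln E\ge(2-o(1))(k+1)\,n^2\ln n-O(N).
\end{equation}
Since $n=(1-o(1))N/(4k+4)\to\infty$, this is the lower bound in
Eq.~(\ref{eq:main}).

\section{Finite precision and practical controllability}

\subsection{Exact exponent for weights of finite precision}

With arbitrary real weights, a controllable network can lie arbitrarily
close to an uncontrollable one, and its energy is unbounded. Weights of
finite precision restore a finite maximum. A natural candidate for the
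maximum is a chain whose links all have the smallest allowed weight $1/h$,
with energy of order $h^{2(N-1)}$. The true exponent is larger by the
factor $N/2$.

\begin{theorem}\label{thm:exact}
Fix $N\ge3$. Let $\mathcal E_h$ be the largest finite value of $E(A,S)$
over all driver sets $S$ and all $N\times N$ matrices $A$ whose entries are
integer multiples of $1/h$ in $[-1,1]$. There are constants $c,C>0$,
depending only on $N$ and $\tf$, such that for all large integers $h$
\begin{equation}
c\,h^{N(N-1)}\le\mathcal E_h\le C\,h^{N(N-1)} .
\end{equation}
The lower bound is achieved with one driver, whose row of $A$ is zero, and
with all other entries of $A$ in $[1/2,1]$.
\end{theorem}

The upper bound (Appendix A) holds because a nonzero Kalman determinant is
at least $h^{-N(N-1)/2}$ in modulus. To attain it, the determinant must be
this small, and all of its smallness must fall on one singular value. For
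$N=3$ and $\varepsilon=1/h$, the mechanism is visible in the pair
\begin{equation}
X=\begin{pmatrix}-2&4+\varepsilon\\-2&4\end{pmatrix},\qquad
b=\begin{pmatrix}-2\\-2+\varepsilon\end{pmatrix},\qquad
\det[b,Xb]=-\varepsilon^3,
\end{equation}
which describes the two undriven nodes before the weights are normalized.
Appendix D produces such a cancellation for every $N$.

\subsection{Required precision and the extreme tail}

\paragraph*{Condition number.}
Let $C_W=\lambda_{\max}(W)E$. In both theorems
$\lambda_{\max}(W)\le e^{O(N)}$, while $\lambda_{\max}(W)\ge\tf$ whenever
$A$ is nonnegative. Consider the smallest threshold $\bar C_W$ that admits
every controllable network as practically controllable. For unweighted
networks it has $\Theta(N^2\ln N)$ binary digits. For $h=2^q$ and fixed $N$
it has $N(N-1)q+O(1)$ binary digits.

\paragraph*{Energy distribution.}
Consider the Erd\H{o}s--R\'enyi ensemble of Ref.~\cite{Chen}, with fixed
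positive mean degree, fixed direction bias $0<P_{\text{b}}<1$, and drivers
given by maximum matching. Any specified oriented network with $L$ links
has probability at least $(c/N)^Le^{-O(N)}$, with $c>0$. The network of
Eq.~(\ref{eq:k0}) has $O(N^2/\ln^7N)$ links, so its probability is
$e^{-o(N^2)}$. Together with the upper bound, this gives, for each fixed
$\theta>0$,
\begin{equation}
\ln\big\langle E^\theta\,1_{\{E<\infty\}}\big\rangle=\Theta(N^2\ln N).
\end{equation}
A sum of at most $N$ chain energies would give $O(N\ln N)$. Every positive
moment is therefore dominated by networks that the LCC approximation does
not describe. These networks are rare, so there is no conflict with the
power law observed in Ref.~\cite{Chen} at accessible energies.

\section{Conclusions and Discussions}

Long control chains are one cause of high control energy, but the worst
cases come from near cancellations among the responses of different parts
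of a network. Integrality of the weights limits these cancellations, and
our examples reach that limit: up to a constant factor in the exponent for
unweighted networks with $k\le N^{1-\delta}$, and up to a constant factor
in the energy for finite-precision weights with $k=0$ and $N$ fixed.
Instability plays no role. Replacing $A$ by the stable matrix $A-(N+1)I$
changes the energy only by a factor $e^{O(N)}$.

We have not determined the constant in Eq.~(\ref{eq:main}), nor the correct
logarithmic factor when $k=N^{1-o(1)}$. Our examples are directed and
contain a node of degree $N-1$, so they do not settle the undirected or
bounded-degree cases. They also leave intact the usefulness of the LCC on
typical networks. What they show is that an energy guarantee of chain type
requires a hypothesis beyond controllability and a short LCC.

\renewcommand\theequation{A\arabic{equation}}
\setcounter{equation}{0}

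\section*{Appendix A: Upper bounds on the control energy}

\paragraph*{A1: From the Kalman matrix to the Gramian.}
Suppose $\|A\|\le N$, as holds in both theorems. Let $Y$ be an invertible
matrix whose columns have the form $A^je_i$, with $i\in S$ and $0\le j<N$.
We claim that
\begin{equation}\label{eq:EY}
E(A,S)\le N^{O(N)}\|Y^{-1}\|^2 .
\end{equation}
Put $\tau=\min\{\tf,1/(3N)\}$. Let $\kappa(t)$ be the multiple of
$t^N(\tau-t)^N$ with integral $1$ over $[0,\tau]$, and set
$\Omega=\int_0^\tau\kappa(t)e^{At}dt$. Then
$\|\Omega-I\|\le e^{1/3}-1<1/2$. For $j<N$, integration by parts gives
\[
\Omega A^j=(-1)^j\int_0^\tau\kappa^{(j)}(t)e^{At}dt ,
\]
and $\|\kappa^{(j)}\|_{L^2[0,\tau]}\le N^{O(N)}$. Let $w$ be a unit vector.
By the Cauchy--Schwarz inequality, each entry of $w^T\Omega Y$ has modulus
at most $N^{O(N)}(w^TWw)^{1/2}$. Since
$\|w^T\Omega Y\|\ge1/(2\|Y^{-1}\|)$, Eq.~(\ref{eq:EY}) follows.

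If $A$ is controllable from $S$, go through the drivers in turn and keep
$e_i,Ae_i,\dots$ for as long as they are independent of the vectors already
kept. This gives an invertible matrix $Y_0$ in which at most $N-j$ columns
have exponent $j$ or more. The exponents therefore sum to at most
$N(N-1)/2$.

In the setting of Theorem~\ref{thm:exact}, $h^jA^je_i$ is an integer
vector, so $|\det Y_0|\ge h^{-N(N-1)/2}$. The cofactors of $Y_0$ are
bounded in terms of $N$. Equation~(\ref{eq:EY}) now proves the upper bound
of that theorem.

\paragraph*{A2: Minors for unweighted networks.}
If $A$ is a zero--one matrix, its squared singular values sum to at most
$N^2$. The norm of its $p$th exterior power is the product of the $p$
largest singular values, so
\[
\|\wedge^pA\|\le(N^2/p)^{p/2}\le N^{p/2}e^N .
\]
Choose any set of columns $A^de_i$ of $Y_0$, and suppose that $p_j\le N-j$
of them have $d\ge j$. Let $\omega_j$ be the exterior product of the
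vectors $A^{d-j}e_i$ over these $p_j$ columns, with $\omega_N=1$. Up to
sign, $\omega_{j-1}$ is the exterior product of $(\wedge^{p_j}A)\omega_j$
with some unit vectors. Hence
$\|\omega_0\|\le\prod_{j=1}^{N-1}\|\wedge^{p_j}A\|$, and every minor of
$Y_0$ has modulus at most
\begin{equation}
V=N^{N^2/4}e^{N^2}.
\end{equation}

\paragraph*{A3: Placement of the redundant controllers.}
We use the maximal-volume principle~\cite{GT}. Put $\Gamma=2V^{1/(k+1)}$.
Among the matrices formed from $N$ columns of $[Y_0,\Gamma^{-1}I]$, let $Y$
have the largest determinant in modulus. Then
$|\det Y|\ge|\det Y_0|\ge1$. If $Y$ uses $j$ columns of the second block,
then $|\det Y|\le V\Gamma^{-j}$, so $j\le k$. Place the redundant
controllers at these $j$ nodes.

By Cramer's rule and maximality, all entries of $\Gamma^{-1}Y^{-1}$ have
modulus at most $1$, so $\|Y^{-1}\|\le N\Gamma$. Rescaling the $j$ new
columns to unit length does not increase the norm of the inverse.
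Equation~(\ref{eq:EY}) then gives
\begin{equation}
\ln\mathcal E(N,k)\le\frac{\frac12N^2\ln N+2N^2}{k+1}+O(N\ln N),
\end{equation}
which implies the upper bound of Theorem~\ref{thm:main}.

\section*{Appendix B: Energy of nearly coincident modes}

We prove Lemma~\ref{lem:cluster}. Let $z(t)$ be the state of the node that
feeds $U$. The vector $\zeta=\Pi x_U$ obeys
$\dot\zeta=\Lambda\zeta+\beta z$, where $\|\beta\|\le\sqrt N$ and
$\|\Lambda\|=\|\Pi A_U\Pi^*\|\le N$. Choose a unit vector
$w\in\mathbb C^{p+1}$ orthogonal to the $p$ vectors
$(\Lambda-\lambda I)^j\beta$, $0\le j<p$. For $0\le t\le\tf$,
\[
|w^*e^{\Lambda t}\beta|\le e^{t}\sum_{j\ge p}\frac{t^j}{j!}\,
\eta\,(N+1)^{j-p}\sqrt N\le\eta\,e^{O(N)} .
\]
Starting from $x=0$, any input gives $|z(t)|\le e^{O(N)}\|u\|_{L^2}$.
Consequently
\[
|w^*\Pi x_U(\tf)|\le\eta\,e^{O(N)}\|u\|_{L^2}.
\]
The row $w^*\Pi$ has norm $1$, so some real unit target makes the left side
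at least $1/\sqrt2$. Reaching this target requires
$\|u\|_{L^2}^2\ge\eta^{-2}e^{-O(N)}$.

\section*{Appendix C: Construction of the core and the modules}

\paragraph*{C1: Avoiding prescribed values.}
With unit weights, controllability cannot be obtained by a small generic
perturbation. The next lemma takes its place. A polynomial is {\em binary}
if its coefficients lie in $\{0,1\}$.

\begin{lemma}\label{lem:avoid}
There is an absolute constant $C_0$ with the following property. Let
$\nu\ge2$ and $L(\nu)=\lceil C_0\ln^6\nu\rceil$. Take at most $\nu$ pairs
$(\mu,\beta)$ of complex numbers with $\mu\ne0$, each $\mu$ occurring at
most twice. Then some binary polynomial $f$ of degree less than $L(\nu)$
satisfies $f(\mu)\ne\beta$ for all the pairs.
\end{lemma}

To prove this, choose $f$ uniformly at random and put
$d=\lceil\log_2(4\nu)\rceil$. Call $\mu$ {\em good} if some $d$ of the
powers $\mu^j$, $0\le j<L(\nu)$, have $2^d$ distinct subset sums. For good
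$\mu$, conditioning on the other coefficients gives
$\Pr[f(\mu)=\beta]\le2^{-d}\le1/(4\nu)$.

If $\mu$ is not good, two subset sums of $1,\mu,\dots,\mu^{d-1}$ coincide,
so $\mu$ is an algebraic integer of degree less than $d$. By the theorem of
Blanksby and Montgomery~\cite{BM}, a nonzero algebraic integer of degree
less than $d$ is either a root of unity or has a conjugate $\mu'$ with
$|\mu'|\ge1+c/d^3$, where $c>0$ is absolute. In the second case
$|\mu'|^g\ge2$ for some integer $g=O(d^3)$. The powers $(\mu')^{gj}$,
$0\le j<d$, then have distinct subset sums, and so do their conjugates
$\mu^{gj}$. For large $C_0$ this would make $\mu$ good.

Thus a number that is not good is a root of unity of degree less than $d$.
Euler's function satisfies $\varphi(q)\ge\sqrt{q/2}$, so its order is at
most $2d^2$, and there are at most $2d^3$ such numbers. Erd\H{o}s's form of
the Littlewood--Offord inequality~\cite{Erdos} states that a random subset
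sum of $L$ nonzero reals takes any given value with probability
$O(L^{-1/2})$. Apply it after projecting the powers of $\mu$ onto a line
perpendicular to none of them. The total failure probability is at most
$1/4+O(d^3L(\nu)^{-1/2})$, which is less than $1$ for large $C_0$. This
proves the lemma.

\paragraph*{C2: Wiring of the core.}
Set
\[
m=\lfloor n/\ln^7n\rfloor,\qquad \ell=L(n)+3,\qquad
r=\lfloor(n-1)/m\rfloor-\ell ,
\]
so that $mr=(1-o(1))n$. Alon and V\~u~\cite{AV} proved that there is an
invertible $m\times m$ zero--one matrix $M$ whose inverse has an entry
$\gamma$ with $|\gamma|\ge m^{(1/2-o(1))m}$. Permuting rows and columns, we
may assume $\gamma=(M^{-1})_{12}$. Put $Z=e_2e_1^T$. The core has three
parts. We use the same symbol for a node and its variable.

(i) There are $m+1$ directed paths
$p_{i,0}\to\dots\to p_{i,\ell_i-1}$, $0\le i\le m$, with $\ell_1=1$ and
$\ell_i=\ell$ for $i\ne1$. The last node of path $0$ is called $y_0$. The
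last nodes of paths $1,\dots,m$ form the layer $v_0$.

(ii) There are $r$ further layers $v_1,\dots,v_r$ of $m$ nodes each. The
links from $v_{j-1}$ to $v_j$ are given by $M$, and the single link inside
$v_j$ is given by $Z$. The nodes of $v_r$ are called $y_1,\dots,y_m$.

(iii) Feedback links are specified by a matrix $F(s)$ of binary
polynomials, indexed by $0,\dots,m$. There is a link $y_j\to p_{i,d}$ when
$s^d$ occurs in $F_{ij}$. In row $1$ we set $F_{10}=F_{11}=1$ and all other
entries to zero. In the other rows we set
\[
F_{ij}=\delta_{ij}+sf_{ij}(s),
\]
where the $f_{ij}$ are binary polynomials of degree less than $L(n)$, to be
chosen.

The resulting network $R$ has $1+m\ell+mr\le n$ nodes and $O(nm)$ links. It
is oriented because $r\ge2$ and $\deg F_{ij}\le\ell-3$.

Consider Eq.~(\ref{eq:PBH}) for $(R,\one)$. The equation of layer $j$ reads
\[
v_{j-1}=M^{-1}(sI-Z)v_j-M^{-1}\one z .
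\]
Thus $y=(y_0,\dots,y_m)$ and $z$ determine all layers. The equation at
$p_{i,d}$, $d\ge1$, then determines $p_{i,d-1}$. One equation remains on
each path. Multiplying the equation at $p_{i,d}$ by $s^d$ and summing over
$d$ puts it in the form
\begin{equation}\label{eq:path}
s^{\ell_i}p_{i,\ell_i-1}=\sum_jF_{ij}(s)y_j+(1+s+\dots+s^{\ell_i-1})z .
\end{equation}
For every complex $s$, the solution space is therefore isomorphic to the
kernel of the $(m+1)\times(m+2)$ matrix
\begin{equation}
G(s)=\big[\,Q(s)T(s)-F(s),\ g(s)\,\big],
\end{equation}
acting on $(y,z)$. Here $Q=\mathrm{diag}(s^{\ell_i})$,
$T=(1)\oplus[M^{-1}(sI-Z)]^r$, and the polynomial column $g$ does not
depend on $F$. Row $0$ has degree at most $\ell$ and row $i\ge1$ has degree
at most $\ell_i+r$. Hence the maximal minors of $G$ have degree at most
$n$.

\paragraph*{C3: The slow mode.}
The elimination above uses only constant invertible pivots, so
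$\det(QT-F)$ is a nonzero constant multiple of $P$. We have $Q(0)=0$,
$Q'(0)=e_1e_1^T$ and $F(0)=I+e_1e_0^T$. Hence $P(0)\ne0$. Moreover
$F(0)^{-1}e_1=e_1$ and $T(0)_{11}=(-\gamma)^r$, so
\begin{equation}
\frac{P'(0)}{P(0)}
=\mathrm{tr}\big\{F(0)^{-1}\big[F'(0)-e_1e_1^TT(0)\big]\big\}
=-(-\gamma)^r+O(m).
\end{equation}
Since $|\gamma|^r\ge n^{(1/2-o(1))n}$, Eq.~(\ref{eq:slow}) holds for every
choice of the $f_{ij}$. The eigenvalue bound follows from an elementary
fact. For a polynomial $\chi$ we have
$\chi'(a)/\chi(a)=\sum_\mu(a-\mu)^{-1}$, summed over its roots, so some
root $\mu$ satisfies
\begin{equation}\label{eq:root}
|\mu-a|\le(\deg\chi)\,|\chi(a)/\chi'(a)| .
\end{equation}

\paragraph*{C4: Controllability of the core.}
For every choice of the $f_{ij}$, all maximal minors of $G$ are nonzero
polynomials. Indeed, for large real $s$ the vector $(sI-R)^{-1}\one$ is
positive. The kernel of $G(s)$ is then a line spanned by a positive vector,
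and it is also spanned by the vector of signed maximal minors.

We fix the $f_{ij}$ one at a time and maintain the following property.
\begin{quote}
$(*)$ For each $s\ne0$, complex numbers can be substituted for the values
$f_{ij}(s)$ not yet fixed so that $G(s)$ has rank $m+1$.
\end{quote}
Initially $(*)$ holds, because $G_{10}=-1$ and the entries of the other
rows in columns $0,\dots,m$ are free.

Suppose $f_{ij}$ is next. Temporarily set all unfixed polynomials to zero,
and let $\Delta$ be the maximal minor that omits column $j$. It is a
nonzero polynomial of degree at most $n$ and does not involve $f_{ij}$.
Where $\Delta(s)\ne0$, property $(*)$ therefore survives any choice of
$f_{ij}$. At a root $\mu\ne0$ of $\Delta$, take a substitution that makes
some maximal minor nonzero, and retain all its values except
$f_{ij}(\mu)$. That minor is a nonzero affine function of $f_{ij}(\mu)$, so
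at most one value must be avoided. Lemma~\ref{lem:avoid} supplies an
$f_{ij}$ that avoids these values at all the roots.

When all polynomials are fixed, $G(s)$ has full rank for $s\ne0$. It also
has full rank at $s=0$, since $F(0)$ is invertible. The PBH test completes
the proof of Lemma~\ref{lem:core}.

\paragraph*{C5: Wiring and controllability of the modules.}
Put $K=n-L(N)-2$. Since $n\ge\frac15\ln^7N$, we have $K=(1-o(1))n$. A
module consists of a copy of the core $R$ and a ring
$p_0\to\dots\to p_{n-1}\to p_0$, whose node $y=p_{n-1}$ links to every node
of the core. Let $f$ and $c_1,c_2,\dots$ be binary polynomials of degree
less than $L(N)$, with one $c_j$ for each core node. We add a link from
core node $j$ to $p_{K+d}$ when $s^d$ occurs in $c_j$, and a link from $y$
to $p_{K+d}$ when $s^d$ occurs in $f$. Since $K+d\le n-3$, the module is
oriented. The $c_j$ will be common to all modules, and only $f$ will vary.

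Eliminating the ring as in Eq.~(\ref{eq:path}) reduces Eq.~(\ref{eq:PBH})
to
\begin{equation}\label{eq:mod}
(sI-R)\xi=\one(y+z),\qquad a_fy=s^K\sum_jc_j\xi_j+\sigma z,
\end{equation}
where $a_f=s^n-1-s^Kf$ and $\sigma=1+s+\dots+s^{n-1}$. Put
$v=\mathrm{adj}(sI-R)\one$ and $q=\sum_jc_jv_j$. Taking the determinant of
Eq.~(\ref{eq:mod}) at $z=0$ gives the characteristic polynomial of the
module,
\begin{equation}\label{eq:chi}
\chi_f=a_fP-s^Kq .
\end{equation}
In particular $\chi_f(0)=-P(0)\ne0$.

The entries of $(v,P)$ are the signed maximal minors of $[sI-R,-\one]$, and
by controllability they have no common zero. For each root $\mu$ of $P$,
let $j(\mu)$ be the largest index $j$ with $v_j(\mu)\ne0$. Choose
$c_1,c_2,\dots$ in order by Lemma~\ref{lem:avoid}, letting $c_j$ avoid the
one value that would give $q(\mu)=0$ at each root with $j(\mu)=j$. Then $P$
and $q$ have no common root.

The solutions of the first part of Eq.~(\ref{eq:mod}) are
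$(\xi,y+z)=\alpha\,(v,P)$ with $\alpha\in\mathbb C$. The second part
becomes $\chi_f\alpha=(a_f+\sigma)z$. The module is thus controllable if
$\chi_f$ and $a_f+\sigma$ have no common root. A common root would be a
root of
\[
(a_f+\sigma)P-\chi_f=\sigma P+s^Kq .
\]
This polynomial does not depend on $f$, has degree less than $2n$, and does
not vanish at $0$. At each of its roots $\mu$, exactly one value of
$f(\mu)$ makes $a_f+\sigma$ vanish.

We choose the modules successively. Let $\mu$ be an eigenvalue of an
earlier module, so that $\mu\ne0$. If $P(\mu)=0$, then
$\chi_f(\mu)=-\mu^Kq(\mu)\ne0$. Otherwise exactly one value of $f(\mu)$
gives $\chi_f(\mu)=0$. Altogether there are at most $2n\rho\le N$ forbidden
pairs, and each $\mu$ occurs at most twice. Lemma~\ref{lem:avoid} gives a
controllable module whose spectrum avoids all earlier spectra.

\paragraph*{C6: Proximity of the slow eigenvalues.}
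Write $\|\cdot\|_1$ for the sum of the moduli of the coefficients of a
polynomial. On $|s|=1$, Hadamard's inequality bounds $|P|$ and each $|v_j|$
by $(n+1)^{n/2}$, and Cauchy's estimate gives the same bound for their
coefficients. Hence, uniformly in $f$,
\[
\|q\|_1,\ \|\chi_f'\|_1\le n^{(1/2+o(1))n}.
\]
We have $\chi_f\equiv-P \pmod{s^2}$. By Eqs.~(\ref{eq:slow}) and
(\ref{eq:root}), the polynomial $\chi_0$, corresponding to $f=0$, has a
root $\lambda_*$ with $|\lambda_*|\le n^{-(1/2-o(1))n}$.

Equation~(\ref{eq:chi}) gives
$P(\lambda_*)=\lambda_*^Kq(\lambda_*)/(\lambda_*^n-1)$ and
$\chi_f=\chi_0-s^KfP$. The small factor $\lambda_*^K$ therefore enters
twice:
\begin{equation}
|\chi_f(\lambda_*)|
=\frac{|\lambda_*|^{2K}\,|f(\lambda_*)q(\lambda_*)|}{|\lambda_*^n-1|}
\le n^{-(1-o(1))n^2}.
\end{equation}
Since $P(0)$ is a nonzero integer, Eq.~(\ref{eq:slow}) also gives
\[
|\chi_f'(\lambda_*)|\ge|P'(0)|-|\lambda_*|\,\|\chi_f'\|_1
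\ge n^{(1/2-o(1))n}-n^{o(n)}\ge1 .
\]
Equation~(\ref{eq:root}) with $a=\lambda_*$ now yields
Eq.~(\ref{eq:close}). This proves Lemma~\ref{lem:modules} and completes the
proof of Theorem~\ref{thm:main}.

\section*{Appendix D: Networks attaining the exponent $N(N-1)$}

\paragraph*{D1: Polynomial relations for the exponential function.}
Put $n=N-1\ge2$ and $D=n(n+1)/2=N(N-1)/2$. Consider the ideal
\[
\mathcal I=\{q\in\mathbb Q[s,\varepsilon]:\
q(e^\varepsilon,\varepsilon)=O(\varepsilon^D)\ \text{as}\
\varepsilon\to0\},
\]
which has codimension $D$. Suppose $q\ne0$ has total degree less than $n$.
Then $q(e^\varepsilon,\varepsilon)$ is a nonzero function annihilated by
$\prod_{j=0}^{n-1}(d/d\varepsilon-j)^{n-j}$. This operator has order $D$,
so the function cannot vanish to order $D$, and $q\notin\mathcal I$. (This
is the classical perfectness of the exponential system~\cite{Mahler}.)

There are exactly $D$ monomials of degree less than $n$, so they form a
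basis modulo $\mathcal I$. Hence $\mathcal I$ contains unique polynomials
\[
q_j=s^j\varepsilon^{n-j}+(\text{terms of degree less than }n),
\qquad 0\le j\le n .
\]
Any polynomial can be reduced to degree less than $n$ by subtracting
multiples of the $q_j$. It follows that the $q_j$ generate $\mathcal I$,
and that they span its elements of degree at most $n$. One such element is
$sq_j-\varepsilon q_{j+1}$, so there are rational numbers $c_{ji}$ with
\begin{equation}\label{eq:syz}
sq_j=\varepsilon q_{j+1}+\sum_{i=0}^nc_{ji}q_i,\qquad 0\le j<n .
\end{equation}
These are the PBH equations of a network on the nodes $0,\dots,n$ with
driver $n$. It consists of the fixed weights $c_{ji}$ and a superposed
chain of strength $\varepsilon$. Write Eq.~(\ref{eq:syz}) as
\[
H(s,\varepsilon)\,(q_0,\dots,q_n)^T=0,\qquad
H=[sI-X(\varepsilon),\,-b(\varepsilon)],
\]
where $X$ and $b$ are affine in $\varepsilon$ with rational coefficients.

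\paragraph*{D2: Controllability and the hard direction.}
The signed maximal minors of $H$ are the $q_j$. This is an instance of the
Hilbert--Burch theorem~\cite{Eisenbud}, and it can be checked directly. The
highest-degree parts of the signed minors are $s^j\varepsilon^{n-j}$. Both
their vector and $(q_j)$ span the kernel of $H$ over
$\mathbb Q(s,\varepsilon)$. Neither vector has a nonconstant common factor,
since its highest-degree part would divide both $s^n$ and $\varepsilon^n$.
The two vectors therefore differ by a constant factor, which equals $1$.
Three properties follow.

(a) The pair $(X(\varepsilon),b(\varepsilon))$ is controllable for every
$\varepsilon\ne0$. Indeed $\varepsilon^D\in\mathcal I$, so the minors have
no common complex zero with $\varepsilon\ne0$.

(b) The matrix $H(1,0)$ has rank $n-1$. All $q_j$ vanish at $(1,0)$. If the
rank were at most $n-2$, their gradients would vanish there too, and so
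would the gradient of every element of $\mathcal I$. But $\mathcal I$
contains $s-\sum_{i<D}\varepsilon^i/i!$.

(c) We have $b(0)\ne0$. Otherwise $q_j(s,0)=0$ for all $j<n$. Setting
$\varepsilon=0$ in the element used in (b) would then show that $q_n(s,0)$,
of degree $n\ge2$, divides $s-1$.

The product of the $n$ singular values of $H(e^\varepsilon,\varepsilon)$
equals $[\sum_jq_j(e^\varepsilon,\varepsilon)^2]^{1/2}=O(\varepsilon^D)$.
By (b), all but one of them stay bounded away from zero as
$\varepsilon\to0$. There are therefore real unit vectors $w(\varepsilon)$
and bounded real numbers $\lambda(\varepsilon)$ with
\begin{equation}\label{eq:hard}
w^TX=\lambda w^T+O(\varepsilon^D),\qquad w^Tb=O(\varepsilon^D).
\end{equation}

\paragraph*{D3: Normalization of the weights.}
Property (a) and the existence of $w$ and $\lambda$ in Eq.~(\ref{eq:hard})
are preserved by a constant change of basis, by multiplying $X$ or $b$ by a
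nonzero constant, and by the replacement $X\to X+b\one^T$. By (c), a
rational change of basis gives $b(0)=\one$. For a small fixed rational
$\theta>0$, define
\[
A(\varepsilon)=\frac34
\begin{pmatrix}\theta X+b\one^T&\ b\\0&\ 0\end{pmatrix}
=A_0+\varepsilon A_1 .
\]
All entries of $A_0$ outside the last row lie in $(1/2,1)$. For
$\varepsilon\ne0$ the network is controllable from its last node.

Let $d$ be a common denominator of the entries of $A_0$ and $A_1$. Put
$h'=d\lfloor h/d\rfloor$ and
\[
A=\frac{h'}{h}\,A(d/h')=\frac{h'A_0+dA_1}{h}.
\]
The entries of $A$ are multiples of $1/h$, and for large $h$ those outside
the last row lie in $[1/2,1]$. By Eq.~(\ref{eq:hard}), the quantity
$\phi=(w^T,0)\,x$ obeys
\[
\dot\phi=\lambda'\phi+O(h^{-D})\|x\|
\]
with $\lambda'$ bounded. Starting from $x=0$ we have
$\|x(t)\|=O(\|u\|_{L^2})$, and hence
$|\phi(\tf)|=O(h^{-D}\|u\|_{L^2})$. Reaching the unit target $(w^T,0)^T$
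thus costs at least $c\,h^{2D}=c\,h^{N(N-1)}$. This completes the proof of
Theorem~\ref{thm:exact}.

\end{document}
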